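# Sharp Minimax Rates for Offline Reinforcement Learning from Randomly Perturbed Data Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) often uses data from several environments, each a random perturbation of the target task. Existing upper and lower bounds for this problem differ by a polynomial factor in the horizon. This work determines the minimax rate up to universal constants, logarithms included, once the number of sources is large enough. With $L$ sources, $K$ samples per source and step, and coverage coefficient $C^*$, the rate at constant confidence is
$$\sqrt{\frac{C^*SH^3\log(A\wedge C^*H)}{LK}}+\sqrt{\frac{H^3\log(A\wedge C^*)}{L}}.$$
The characterization extends to collective coverage and to every perturbation radius $\sigma$, with a phase transition at $\sigma=1/H$. A linear program, HetLP, attains it. A second algorithm, HetPEVI-Path, attains the exact source term at all sample sizes and loses only a logarithmic factor in the sample term. Some such loss is necessary: when the states far outnumber the sources, every algorithm pays $\sqrt{\log H}$ in the sample term, even with two actions.

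## 1 Introduction

Offline RL learns a policy from previously collected data. Its tabular theory is well developed when the data come from the target Markov decision process (MDP) (Rashidinejad et al., 2021; Xie et al., 2021; Li et al., 2024). Records from different hospitals or users, however, reflect different dynamics. The learner then faces *sample uncertainty*, because each dataset is finite, and *source uncertainty*, because only finitely many environments are observed.

Anonymous (n.d.) modeled the sources as random MDPs whose mean is the target. That paper proved the bounds
$$\tilde O\Big(\sqrt{\tfrac{C^*SH^4}{LK}}+\sqrt{\tfrac{H^4}{L}}\Big)\qquad\text{and}\qquad\Omega\Big(\sqrt{\tfrac{C^*SH^3}{LK}}+\sqrt{\tfrac{H^2}{L}}\Big),$$
the first for its HetPEVI algorithm. A Bernstein variant improved the sample term, and the gap in the source term was left open. We close this gap and determine how both terms depend on the remaining parameters. The contributions are the following.

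- **The exact source term.** For every sample size, we identify the source term up to universal constants as a function of the horizon, actions, coverage, confidence and perturbation radius. It does not depend on the number of states (Theorems 1 and 2).
- **The exact rate with many sources.** Beyond a polynomial threshold on the number of sources, a polynomial-time algorithm matches the lower bound in both terms with no logarithmic loss (Theorem 3).
- **An interaction between the two uncertainties.** With few sources, source uncertainty enlarges the sample term. The threshold in Theorem 3 therefore cannot be removed (Theorem 1(b)).

**Related Works.** The closest published work is Shi et al. (2023). When $L^\dagger$ sources cover each optimal state-action pair, they obtain $\tilde O(\sqrt{C^\dagger SH^4/(L^\dagger K)}+\sqrt{H^4/L^\dagger})$ for sufficiently large $K$, and a lower bound smaller by a factor $H$. Their formulation uses trajectories and a clipped, averaged coverage coefficient. We use the per-step sampling model and coverage conditions of Anonymous (n.d.). Appendix A.1 credits the techniques on which we build.

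## 2 Problem Formulation

**Preliminaries of RL.** An episodic MDP $\mathcal M=(H,\mathcal S,\mathcal A,\mathbb P,r)$ has horizon $H$, $S$ states, $A$ actions, rewards in $[0,1]$ and a fixed initial state $s_1$. Policies are Markov and may be randomized. Write $\mathbb B_hf=r_h+\mathbb P_hf$ for the Bellman operator. Fix a deterministic optimal policy $\pi^*$, with value functions $V_h^*,Q_h^*$ and state occupancies $d_h^*(s)$.

### 2.1 The Learning Target and Offline Datasets

The objective is to minimize $\mathrm{Gap}(\hat\pi)=V_1^*(s_1)-V_1^{\hat\pi}(s_1)$ on the target $\mathcal M$.

Source $l\in[L]$ has rewards $r_{h,l}\in[0,1]$ and transitions $\mathbb P_{h,l}$. At each step $h$ it supplies $K$ tuples $(s,a,r_{h,l}(s,a),s')$. The pairs $(s,a)$ are drawn independently from a fixed, unknown distribution $d_{h,l}$, which does not depend on the realized perturbations. We call the collection of all sampled pairs the *design*. Given the design and the sources, the next states $s'\sim\mathbb P_{h,l}(\cdot|s,a)$ are independent.

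### 2.2 The Task–Source Relationship

**Assumption 1 (Perturbations of Radius $\sigma$).** *The blocks $(r_{h,l},\mathbb P_{h,l})$ are independent over $(h,l)$ and have mean $(r_h,\mathbb P_h)$. Almost surely, for all $(s,a)$,*
$$|r_{h,l}(s,a)-r_h(s,a)|\le\sigma,\qquad \mathrm{TV}\big(\mathbb P_{h,l}(\cdot|s,a),\mathbb P_h(\cdot|s,a)\big)\le\sigma .$$

The radius condition is vacuous at $\sigma=1$, and dependence within a block is unrestricted. This assumption therefore includes the fully independent model of Anonymous (n.d.).

**Miscellaneous.** Throughout, $H\ge4$, $S\ge3$, $A\ge2$, $\sigma\in(0,1]$ and $\delta\in(0,1/100]$. We set $\iota=\log(12SAH/\delta)$. The letter $c$ denotes a positive universal constant that may change between lines. It never hides a logarithm.

## 3 The HetPEVI-Path Algorithm

The algorithm takes a number $L^\dagger\in[L]$ of covering sources and a temperature $\tau$, both specified in Section 4.

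**Capping the Datasets.** Let $N_{h,l}(s,a)$ count the visits of source $l$ to $(s,a)$ at step $h$. Call $(s,a,h)$ *wide* if some $t\in[K]$ satisfies
$$\sum_l\min\{N_{h,l}(s,a),t\}\ge tL^\dagger/16,$$
and take the largest such $t$. Otherwise call it *thin* and take $t=1$. Retain the first $\min\{N_{h,l}(s,a),t\}$ tuples of each source, and let $n_h(s,a)$ be their total number. At a wide triple no source has weight above $16/L^\dagger$. At a thin triple the retained tuples come from distinct sources.

Let $\hat r_h,\hat{\mathbb P}_h,\hat{\mathbb B}_h$ be the empirical reward, transition and Bellman operator of the retained tuples. Where $n_h=0$, use reward zero and an arbitrary fixed transition law.

> **Algorithm 1: HetPEVI-Path**
> 1. Cap the datasets and set $\hat V_{H+1}=0$.
> 2. For $h=H,\dots,1$, set $\hat Q_h=(\hat{\mathbb B}_h\hat V_{h+1}-\Gamma_h^\alpha-\Gamma_h^\beta)^+$, choose $\hat\pi_h(s)\in\arg\max_a\hat Q_h(s,a)$, and set $\hat V_h(s)=\max_a\hat Q_h(s,a)$.
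> 3. Output $\hat\pi$.

**Technical Challenges.** A confidence interval for the source error at every triple would introduce $\log S$ and charge $\log(1/\delta)$ at every step. We instead control the accumulated source error along trajectories, simultaneously for all policies.

**Penalties for Sample Uncertainties.** Let $\hat w_h(s,a)$ be the empirical variance of the retained values $r+\hat V_{h+1}(s')$, or zero if there are none. Set
$$\Gamma_h^\alpha=2\sqrt{\frac{\hat w_h\iota}{n_h\vee1}}+\frac{5H\iota}{n_h\vee1}.$$

**Penalties for Source Uncertainties.** Set
$$\Gamma_h^\beta(s,a)=2\tau\log\frac1{p_h(a|s)},\qquad p_h(a|s)=\frac1{2A}+\frac{n_h(s,a)}{2\sum_bn_h(s,b)},$$
with $p_h(\cdot|s)$ uniform at unvisited states. This term charges a policy for selecting among many rarely sampled actions.

## 4 Theoretical Analysis

### 4.1 Coverage and Fundamental Limits

**Assumption 2 (Collective Coverage).** *There are $C^\dagger\ge2$ and $L^\dagger\in[L]$ such that, for every $(s,h)$, at least $L^\dagger$ sources satisfy $d_h^*(s)\le C^\dagger d_{h,l}(s,\pi_h^*(s))$.*

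Individual coverage is the case $L^\dagger=L$, $C^\dagger=C^*$. Define
$$A^\dagger=A\wedge\frac{C^\dagger L}{L^\dagger},\qquad A^\ddagger=A\wedge\frac{HC^\dagger L}{L^\dagger},\qquad \kappa=H\log A^\dagger+\log\frac1\delta .$$
The sample term and the source term are
$$\varepsilon_\alpha(y)=\sqrt{\frac{C^\dagger SH^3\log y}{L^\dagger K}},\qquad 
\varepsilon_\beta=\min\Bigg\{H,\ \sigma H^2,\ \sqrt{\frac{\sigma^2H^3\kappa}{L^\dagger}},\ \sqrt{\frac{\sigma H^2\kappa}{L^\dagger}}\Bigg\}.$$

Let $\mathfrak R_\delta$ be the infimum of all $\varepsilon$ for which some algorithm has $\mathbf P(\mathrm{Gap}>\varepsilon)\le\delta$ on every instance satisfying Assumptions 1 and 2.

**Theorem 1 (Lower Bound).**

*(a) For all parameters, $\mathfrak R_\delta\ge c\min\{H,\ \varepsilon_\alpha(A^\ddagger)+\varepsilon_\beta\}$.*

*(b) If $\sigma=1$ and $S\ge1000L^\dagger$, then $\mathfrak R_\delta\ge c\min\{H,\ \varepsilon_\alpha(HA^\dagger)+\varepsilon_\beta\}$.*

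*Both bounds hold even for identically distributed sources whose perturbations are independent over $(s,a,h,l)$.*

Taking $\delta=1/100$ also gives lower bounds on the expected gap. The quantity $A^\dagger$ counts how many actions can look well covered at a frequently visited state. The quantity $A^\ddagger$ does the same for states of total occupancy $1/H$. Part (b) arises because a few sources cannot reveal which states are the frequently visited ones.

### 4.2 A Guarantee for All Sample Sizes

**Theorem 2 (HetPEVI-Path).** *Under Assumptions 1 and 2, with $\tau=\varepsilon_\beta/\kappa$ and probability at least $1-\delta$,*
$$\mathrm{Gap}(\hat\pi)\le c\big(\varepsilon_\alpha(SAH/\delta)+\varepsilon_\beta\big).$$
*If $\Gamma^\beta$ is set to zero, the algorithm needs neither $\sigma$ nor $C^\dagger$, and the same bound holds with $A^\dagger$ replaced by $A$.*

Consider individual coverage, unlimited $K$, and accuracy $\varepsilon\le c\min\{H,\sigma H^2\}$. Theorems 1 and 2 show that the necessary and sufficient number of sources is
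$$L\asymp\frac{\min\{\sigma^2H^3,\ \sigma H^2\}\,\big(H\log(A\wedge C^*)+\log(1/\delta)\big)}{\varepsilon^2}.$$
At constant confidence, this scales as $\sigma^2H^4$ below $\sigma=1/H$ and as $\sigma H^3$ above it. At $\sigma=1$, neither earlier exponent, $H^2$ or $H^4$, is tight.

Theorem 2 is optimal up to constants whenever its source term dominates. By Theorem 1(b), it is also optimal when $\sigma=1$, $S\ge1000L^\dagger$, and $SA/\delta$ is bounded by a fixed power of $H$.

## 5 Extension to Exact Rates with Many Sources

### 5.1 The HetLP Algorithm

With many sources, occupancies can be estimated and coverage can be imposed as a constraint. Let $\eta=C^\dagger/(L^\dagger K)$.

> **Algorithm 2: HetLP**
> 1. Cap the datasets. Introduce variables $x_h(s,a)\ge0$ for the triples with $n_h(s,a)\ge1$.
> 2. Write $m_1(s)=\mathbb 1\{s=s_1\}$ and $m_{h+1}(s')=\sum_{s,a}x_h(s,a)\hat{\mathbb P}_h(s'|s,a)$.
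> 3. Maximize $\sum_{h,s,a}x_h(s,a)\hat r_h(s,a)$ subject to, for all $(s,h)$,
> $$\sum_ax_h(s,a)\le m_h(s),\qquad \sum_a\frac{x_h(s,a)}{n_h(s,a)}\le66\eta .\tag{1}$$
> 4. At $(s,h)$, play $a$ with probability $x_h(s,a)/m_h(s)$, where $0/0=0$. Assign the remaining probability arbitrarily.

This linear program uses neither $\sigma$ nor $\delta$.

### 5.2 Theoretical Analysis

**Theorem 3 (HetLP; Exact Minimax Rate).** *Suppose Assumptions 1 and 2 hold, $\delta\ge e^{-2H}$, and*
$$L^\dagger\min\{1,\ K/(C^\dagger S)\}\ge S^2H^5\iota^2.\tag{2}$$
*Then HetLP satisfies $\mathrm{Gap}(\hat\pi)\le c(\varepsilon_\alpha(A^\ddagger)+\varepsilon_\beta)$ with probability at least $1-\delta$. Consequently,*
$$\mathfrak R_\delta\asymp\varepsilon_\alpha(A^\ddagger)+\varepsilon_\beta .$$

The rate in the abstract is the case $\sigma=1$, $L^\dagger=L$, $\delta=1/100$.

A requirement on the number of sources is necessary. Take $A=2$, $\sigma=1$, $\delta=1/100$, $K=C^\dagger S$ and $H\log H\le L^\dagger\le S/1000$. The lower bound in Theorem 1(b) then exceeds $\varepsilon_\alpha(A^\ddagger)+\varepsilon_\beta$ by a factor of order $\sqrt{\log H}$.

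## 6 Conclusions

This work determined the source term of offline RL from perturbed sources up to universal constants at every sample size, and the entire minimax rate under the conditions of Theorem 3. The two uncertainties contribute separately when sources are plentiful. When sources are scarce, source uncertainty also increases the number of samples required.

## References

Amin, K., Kulesza, A., Muñoz Medina, A., & Vassilvitskii, S. (2019). Bounding user contributions: A bias-variance trade-off in differential privacy. *ICML*.

Anonymous (n.d.). Offline reinforcement learning from randomly perturbed data sources. Manuscript under double-blind review.

Azar, M. G., Munos, R., & Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91.

Azar, M. G., Osband, I., & Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.

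Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. Institute of Mathematical Statistics.

Jin, Y., Yang, Z., & Wang, Z. (2021). Is pessimism provably efficient for offline RL? *ICML*.

Kearns, M., Mansour, Y., & Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49.

Li, G., Shi, L., Chen, Y., Chi, Y., & Wei, Y. (2024). Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*, 52.

Maurer, A., & Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.

Ozdaglar, A., Pattathil, S., Zhang, J., & Zhang, K. (2023). Revisiting the linear-programming framework for offline RL with general function approximation. *ICML*.

Rashidinejad, P., Zhu, B., Ma, C., Jiao, J., & Russell, S. (2021). Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*.

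Shi, C., Xiong, W., Shen, C., & Yang, J. (2023). Provably efficient offline reinforcement learning with perturbed data sources. *ICML*.

Woo, J., Shi, L., Joshi, G., & Chi, Y. (2024). Federated offline reinforcement learning: Collaborative single-policy coverage suffices. arXiv:2402.05876.

Wu, Y., Tucker, G., & Nachum, O. (2019). Behavior regularized offline reinforcement learning. arXiv:1911.11361.

Xie, T., Jiang, N., Wang, H., Xiong, C., & Bai, Y. (2021). Policy finetuning: Bridging sample-efficient offline and online reinforcement learning. *NeurIPS*.

Zhan, W., Huang, B., Huang, A., Jiang, N., & Lee, J. D. (2022). Offline reinforcement learning with realizability and single-policy concentrability. *COLT*.

Zurek, M., & Chen, Y. (2026). Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

## A Additional Discussions

### A.1 Related Works

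**Offline RL.** Pessimistic value iteration follows Jin et al. (2021) and Rashidinejad et al. (2021). The split into sample and source penalties is from Anonymous (n.d.). Bernstein penalties and total-variance arguments follow Azar et al. (2013), Xie et al. (2021) and Li et al. (2024), and Appendix B.1 adapts the hard instances of this literature. Woo et al. (2024) study collective coverage when all agents share one environment.

**Sharp and State-free Bounds.** Zurek & Chen (2026) obtain constant-sharp rates for discounted and average-reward MDPs with a generative model. Their guarantee holds at all states and necessarily involves $\log(SA/\delta)$. State-free guarantees from a fixed initial state go back at least to Kearns et al. (2002).

**Other Techniques.** Lemma 7 applies the PAC-Bayesian change of measure (Catoni, 2007) to trajectories. The penalty $\Gamma^\beta$ is a form of behavior regularization (Wu et al., 2019). Capping contributions is familiar from private estimation (Amin et al., 2019). Linear programs with coverage constraints appear in Zhan et al. (2022) and Ozdaglar et al. (2023). The $(1+1/H)$ comparison in Appendix E follows Azar et al. (2017).

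### A.2 Future Works

Outside the regimes identified in Sections 4.2 and 5.2, our bounds on the sample term may differ by a factor up to $c\sqrt\iota$. We do not claim that the threshold (2) is optimal. Sampling distributions that depend on the realized sources, as happens with trajectories, are not covered.

## B Lower Bound Analysis

Lemmas 2 and 3 give Theorem 1(a). Adding Lemma 4 gives part (b), since $\log(HA^\dagger)\le\log H+\log A^\ddagger$. We use the identity
$$\mathrm{Gap}(\pi)=\sum_h\mathbb E_\pi[V_h^*(s_h)-Q_h^*(s_h,a_h)].\tag{3}$$

### B.1 The Two Separate Terms

Fix $x\in(0,1]$ and $q,\gamma\in(0,1/2]$ with $xq\le1/(2H)$, and fix $S_0\in[S-2]$. Put
$$A_x=A\wedge\frac{C^\dagger L}{xL^\dagger},\qquad k=A\wedge\Big\lfloor1+\frac{C^\dagger-1}{x}\Big\rfloor,\qquad m=A\wedge\Big\lfloor\frac{kL}{L^\dagger}\Big\rfloor .$$
Then $m\ge k\ge2$ and $m\ge A_x/4$, so $\log m\ge\frac13\log A_x$. Let $I=\{2,\dots,\lfloor H/2\rfloor\}$, so that $H/5\le|I|\le H/2$.

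**Target MDP.** There are $S_0$ active states, an initial idle state, and an absorbing dead state. Any other states are unreachable. The reward is zero at the dead state and one elsewhere.

For each $h\in I$ and active $s$, fix $\theta_{h,s}\in[m]$. There, action $a$ leads to the dead state with probability $q(1-\gamma\mathbb 1\{a=\theta_{h,s}\})$. No other transition causes death. Every surviving transition goes to a uniform active state with probability $x$, and to the idle state otherwise. The policy $\pi^*$ plays $\theta_{h,s}$ where it is defined and action 1 elsewhere. Its state occupancies do not depend on $\theta$.

**Sampling distributions.** Repeat the list $1,\dots,m$ exactly $L^\dagger$ times, and cut the result into consecutive blocks of length $k$, the last possibly shorter. There are at most $L$ blocks. Assign them to distinct sources, so that every action in $[m]$ is assigned to exactly $L^\dagger$ sources.

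At step $h$, a source puts mass $d_h^*(s)/C^\dagger$ on each of its assigned actions at active $s$, and on action 1 at other $s$. The total is at most $(1+(k-1)x)/C^\dagger\le1$. The remaining mass goes to the dead state. Assumption 2 holds, and these distributions do not depend on $\theta$.

**Lemma 1.** *Draw $\theta$ uniformly. Let $O$ be an observation from which the data can be simulated without knowing $\theta$, and let $\mathbf P$ be the law of $(\theta,O)$. Let $\mathbf P_0$ be a law under which $\theta$ is uniform and independent of $O$. Suppose*
$$\mathbb E_0\Big(\frac{d\mathbf P}{d\mathbf P_0}\Big)^2\vee\,\mathbb E\Big(\frac{d\mathbf P_0}{d\mathbf P}\Big)^2\le e^D,\qquad D\le\frac{S_0H\log A_x+\log(1/\delta)}{480}.$$
*Then, for every algorithm, some $\theta$ gives $\mathrm{Gap}\ge xq\gamma H^2/160$ with probability greater than $\delta$.*

*Proof.* Let $X$ be the average of the $J=S_0|I|$ numbers $\hat\pi_h(\theta_{h,s}|s)$, and let $F=\{X\le3/4\}$. Every policy survives with probability at least $1/2$. Hence at $h\in I$ each active state has occupancy at least $x/(2S_0)$, and a wrong action has disadvantage at least $q\gamma H/4$. By (3), $\mathrm{Gap}\ge xq\gamma H^2/160$ on $F$.

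Under $\mathbf P_0$ we have $\mathbb E_0X\le1/2$, so $\mathbf P_0(F)\ge1/3$. Also $m^u\le1+(m-1)u$ on $[0,1]$, so conditioning on $\hat\pi$ gives $\mathbb E_0m^{JX}\le(2-1/m)^J\le m^{5J/8}$. Thus $\mathbf P_0(F^c)\le m^{-J/8}$. By Cauchy–Schwarz,
$$\mathbf P(F^c)\le e^{D/2}m^{-J/16},\qquad \mathbf P(F)\ge e^{-D}/9.$$
The hypothesis implies $D\le J\log m/16$ or $D\le\frac12\log(1/\delta)$. In the first case $\mathbf P(F)\ge1-2^{-1/32}>\delta$. In the second, $\mathbf P(F)\ge\sqrt\delta/9>\delta$. ∎

For $b,\gamma\le1/2$, both $\chi^2$-divergences between $\mathrm{Ber}(b)$ and $\mathrm{Ber}(b(1-\gamma))$ are at most $4b\gamma^2$. We use this in the next two proofs.

**Lemma 2.** $\mathfrak R_\delta\ge c\,\varepsilon_\beta$.

*Proof.* Take $x=S_0=1$, $q=\frac12(\sigma\wedge H^{-1})$ and $b=q/\sigma$. In source $l$, replace each death probability $q'$ by $\sigma Z$ with $Z\sim\mathrm{Ber}(q'/\sigma)$, independently over $(a,h,l)$. Assumption 1 holds.

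Let $O$ list these variables for the actions assigned to each source, and let $\mathbf P_0$ make them all $\mathrm{Ber}(b)$. Given $\theta$, the two laws differ in $|I|L^\dagger$ independent coordinates. We may therefore take $D=2b\gamma^2HL^\dagger$. With $\gamma^2=\min\{1/4,\ \kappa/(960bHL^\dagger)\}$, Lemma 1 gives
$$\mathfrak R_\delta\ge c\min\big\{qH^2,\ \sqrt{q\sigma H^3\kappa/L^\dagger}\big\}\ge c\,\varepsilon_\beta.\qquad∎$$

**Lemma 3.** $\mathfrak R_\delta\ge c\min\{H,\varepsilon_\alpha(A^\ddagger)\}$.

*Proof.* Take $x=1/H$, $q=1/2$ and $S_0=S-2$, and let every source equal the target. Let $O$ be the data. Under $\mathbf P_0$, keep the sampling distributions and replace every nonzero death probability by $q$.

At step $h\in I$, the probabilities of sampling a pair of the form $(s,\theta_{h,s})$ sum to at most $xL^\dagger K/C^\dagger$ over all tuples. Second moments multiply over tuples, so both are at most
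$$\exp(4q\gamma^2|I|xL^\dagger K/C^\dagger)\le\exp(\gamma^2L^\dagger K/C^\dagger).$$
Apply Lemma 1 with $\gamma^2=\min\{1/4,\ C^\dagger S_0H\log A^\ddagger/(480L^\dagger K)\}$. ∎

### B.2 The Interaction between the Two Terms

**Lemma 4.** *If $\sigma=1$ and $S\ge1000L^\dagger$, then $\mathfrak R_\delta\ge c\min\{H,\varepsilon_\alpha(H)\}$.*

*Proof.* By Lemma 3 we may assume $H\ge25$. Let $N=\lfloor(S-3)/2\rfloor$, $R=\lfloor H/4\rfloor$, and
$$\gamma^2=\min\Big\{\frac1{16},\ \frac{NC^\dagger H\log H}{88L^\dagger K}\Big\}.$$

**Target MDP.** There are an initial hub, absorbing states *win* and *lose*, and $N$ pairs of further states. The reward is 1 at *win*, 0 at *lose*, and $1/2$ elsewhere. For each round $j\in[R]$ and pair $i$, an independent uniform bit $\theta_{j,i}$ marks one member *rare* and the other *common*.

- At step $2j-1$, the hub chooses a uniform pair. It moves to the rare member with probability $1/H$ and to the common member otherwise.
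- At step $2j$, action 2 is a gamble. It leads to *win* with probability $1/2+\gamma$ from the rare member and $1/2-\gamma$ from the common member, and to *lose* otherwise. All other actions return to the hub.

Unspecified transitions are self-loops. Measure values relative to a reward of $1/2$ per step. A gamble is then worth $\pm\gamma(H-2j)$. By backward induction, returning to the hub is worth between $0$ and $(R/H)\gamma(H-2j)$. So $\pi^*$ gambles exactly at rare members and plays action 1 elsewhere. Each *mistake* about whether to gamble has disadvantage at least $3\gamma H/8$.

**Sources and sampling.** In each source, independently replace every transition row of the hub by a point mass at a state drawn from that row. Everything else equals the target.

The first $L^\dagger$ sources put mass $\max_\theta d_h^{\pi^*}(s,a)/C^\dagger$ on $(s,a)$, where $d_h^{\pi^*}(s,a)$ is the optimal state-action occupancy. These masses sum to at most $2/C^\dagger\le1$. All remaining mass, including that of the other sources, goes to *lose*. Both assumptions hold.

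**Many bits remain uncertain.** Reveal the data and, in each round, the $L^\dagger$ hub draws for action 1 in the covering sources. The likelihood factorizes over $(j,i)$, so the bits are independent under the posterior. Call $(j,i)$ *ambiguous* if both values of its bit have posterior probability at least $1/H$.

A revealed hub draw hits pair $i$ in round $j$ with probability at most $L^\dagger/N\le1/4$. Let $\Lambda$ be the log-likelihood ratio of the true bit against its flip, computed from the gambles at that pair and round. Each tuple of a covering source at step $2j$ is such a gamble with probability at most $2/(NC^\dagger H)$. Each gamble has $\chi^2$-divergence $4\gamma^2/(1/4-\gamma^2)\le22\gamma^2$. Therefore
$$\mathbb Ee^\Lambda\le\exp\Big(\frac{44\gamma^2L^\dagger K}{NC^\dagger H}\Big)\le\sqrt H,\qquad \mathbb Ee^{-\Lambda}=1.$$
Markov's inequality gives $\mathbf P(e^{|\Lambda|}>H-1)\le1/(\sqrt H-1)\le1/4$. A pair that is not hit and has $e^{|\Lambda|}\le H-1$ is ambiguous. So each $(j,i)$ is ambiguous with probability at least $1/2$. It follows that, with probability at least $1/3$, at least $RN/4$ of them are ambiguous.

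**Uncertainty forces mistakes.** Let $e_{j,i}\in[0,1/N]$ be the probability that $\hat\pi$, started at the hub in round $j$, enters pair $i$ and makes a mistake. At an ambiguous pair, let $g$ be its probability of gambling at the member more likely to be rare. The posterior mean of $e_{j,i}$ is at least
$$\frac1N\Big[\frac{1-g}{2H}+\frac gH\Big(1-\frac1H\Big)\Big]\ge\frac1{2NH}.$$
On the event above, $E=\sum_{j,i}e_{j,i}$ thus has posterior mean $\mu\ge R/(8H)\ge1/40$. Given the observations and $\hat\pi$, its summands are independent, so its variance is at most $\mu/N$. As $N\ge320$, Chebyshev's inequality shows that $E\ge1/80$ with overall probability at least $1/6$.

Let $u$ be the probability that an episode of $\hat\pi$ contains a mistake. Each round starts at the hub with no earlier mistake with probability at least $1-u-R/H\ge3/4-u$. Summing over the round of the first mistake gives $u\ge(3/4-u)E$. Hence $E\ge1/80$ implies $u\ge1/108$, and then $\mathrm{Gap}\ge\gamma H/288$ by (3). For some fixed $\theta$ this has probability at least $1/6>\delta$. ∎

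## C Upper Bound Analysis: Overview

Since $\mathrm{Gap}\le H$, we may assume $\varepsilon_\beta\le H/1024$. Throughout, $\tau=\varepsilon_\beta/\kappa$ and $\eta=C^\dagger/(L^\dagger K)$.

### C.1 Counts

Call $(s,h)$ *covered* if $d_h^*(s)\ge12\eta\iota$.

**Lemma 5.** *For each covered $(s,h)$, with probability at least $1-e^{-\iota}$ we have $n_h(s,\pi_h^*(s))\ge d_h^*(s)/(12\eta)$.*

*Proof.* Let $\mu=Kd_h^*(s)/C^\dagger\le K$. At least $L^\dagger$ of the independent binomial counts $N_l$ have mean at least $\mu$. Take $t_0=\lceil\mu\rceil$ if $\mu\ge3$, and $t_0=1$ otherwise. For these sources, $\mathbb Ee^{-(N_l\wedge t_0)}$ is at most $e^{-0.63\mu}+e^{-\mu}$ in the first case and $1-0.63(1-e^{-\mu})$ in the second. Both are at most $e^{-\mu/6}$.

By Markov's inequality, $\sum_l(N_l\wedge t_0)\ge L^\dagger\mu/12$ except with probability $e^{-L^\dagger\mu/12}\le e^{-\iota}$. If $\mu\ge3$, this sum is at least $t_0L^\dagger/16$. In either case the selected cap is at least $t_0$. ∎

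Next, let $x_h$ be sub-probability measures with $\sum_ax_h(s,a)/n_h(s,a)\le66\eta$ for all $(s,h)$. Since $\sum_{s,a}n_h\le LK$,
$$\sum_{s,a}x_h/p_h\le\min\{2A,\ 132\eta LK\}\le132A^\dagger .$$
Jensen's inequality then gives
$$\tau\sum_{h,s,a}x_h\log(1/p_h)\le\tau H\log(1+132A^\dagger)\le9\varepsilon_\beta.\tag{4}$$

### C.2 Separating the Two Errors

At a wide triple, let $\omega_l$ be the fraction of retained tuples from source $l$. At a thin triple, set $\omega_l=0$. In both cases $\omega_l\le16/L^\dagger$ and $\sum_l\omega_l\le1$. Define
$$\bar{\mathbb B}_h=\mathbb B_h+\sum_l\omega_l(\mathbb B_{h,l}-\mathbb B_h),$$
and define $\bar r_h,\bar{\mathbb P}_h$ in the same way.

Let $\mathcal F_h$ be generated by the design and by the sources and data at steps $h,\dots,H$. Condition on $\mathcal F_{h+1}$ and, at a wide triple, also on the step-$h$ sources. Then:

> (★) The retained tuples are independent. Their average expected reward is $\bar r_h$ and their average next-state law is $\bar{\mathbb P}_h$.

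We use two *settings*, each consisting of value functions $f$ and a kernel $\mathbb Q$. They are $(f,\mathbb Q)=(\hat V,\mathbb P)$ for Theorem 2 and $(f,\mathbb Q)=(V^*,\hat{\mathbb P})$ for Theorem 3. In both, $f_{h+1}$ takes values in $[0,H-1]$ and is $\mathcal F_{h+1}$-measurable. At each triple put $g=(f_{h+1}-\mathbb P_hf_{h+1}(s,a))^2$ and
$$v_h=\mathbb P_hg,\qquad\bar v_h=\bar{\mathbb P}_hg,\qquad \xi_h=\max\big\{|(\bar{\mathbb B}_h-\mathbb B_h)f_{h+1}|,\ |\bar v_h-v_h|/H\big\}.$$

**Lemma 6.** *With $\psi_h=128\kappa(H+v_h)/H^2$, we have $\mathbb E[e^{\xi_h/\tau-\psi_h}\mid\mathcal F_{h+1}]\le4$.*

*Proof.* Let $P_l$ and $P$ be the source and target rows. For any fixed function $\phi$, Cauchy–Schwarz gives
$$\mathbb E\big((P_l-P)\phi\big)^2\le\mathbb E\big[\|P_l-P\|_1\,(P_l+P)(\phi-P\phi)^2\big]\le4\sigma\mathrm{Var}_P(\phi).\tag{5}$$
Let $X_l$ be either $(\mathbb B_{h,l}-\mathbb B_h)f_{h+1}$ or $(P_l-P)g/H$. Given $\mathcal F_{h+1}$, the $X_l$ are independent and centered, with $|X_l|\le\sigma H$. By (5) and $g\le H^2$, we also have $\mathbb EX_l^2\le8\sigma(1+v_h)$.

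It suffices to bound $\log\mathbb E\exp(\pm\sum_l\omega_lX_l/\tau)$ by $\psi_h$. There are three cases.

- If $\varepsilon_\beta=\sigma H^2$, it is at most $\sigma H/\tau=\kappa/H$.
- If $\varepsilon_\beta^2=\sigma^2H^3\kappa/L^\dagger$, Hoeffding's lemma bounds it by $8\sigma^2H^2/(\tau^2L^\dagger)=8\kappa/H$.
- If $\varepsilon_\beta^2=\sigma H^2\kappa/L^\dagger$, then $|\omega_lX_l|/\tau\le16\varepsilon_\beta/H\le1$. The inequality $e^u\le1+u+u^2$ on $[-1,1]$ bounds it by $128\sigma(1+v_h)/(\tau^2L^\dagger)=128\kappa(1+v_h)/H^2$. ∎

### C.3 Source Errors along Trajectories

A *partial policy* may also *quit*, which ends the episode with no further reward. Replacing quitting by arbitrary actions cannot lower its value. Write $\langle\phi\rangle_\pi^{\mathbb Q}$ for the expected sum of $\phi_h(s_h,a_h)$ under $\pi$ and $\mathbb Q$. Functions vanish on the quitting action unless stated otherwise.

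**Lemma 7.** *In either setting, let $\nu$ be a policy determined by the instance and the design. With probability at least $1-\delta/4$, every partial policy $\pi$ satisfies*
$$\langle\xi\rangle_\pi^{\mathbb Q}\le\tau\langle\log(1/\nu)\rangle_\pi^{\mathbb Q}+132\varepsilon_\beta+\frac{128\varepsilon_\beta}{H^2}\langle v\rangle_\pi^{\mathbb Q}.$$

*Proof.* Let $Z_0=1$. For $t\ge1$, sum over paths $(s_1,a_1,\dots,s_t,a_t)$ to define
$$Z_t=\sum_{\text{paths}}\ \prod_{h<t}\mathbb Q_h(s_{h+1}|s_h,a_h)\prod_{h\le t}\nu_h(a_h|s_h)\,e^{(\xi_h/\tau-\psi_h)(s_h,a_h)}.$$

We claim $\mathbb EZ_t\le4^t$. In the first setting, the $h$-th exponential factor is $\mathcal F_h$-measurable and the path weights depend only on the design. Apply Lemma 6 in the order $h=1,\dots,t$. In the second setting, the pairs $(\xi_h,\hat{\mathbb P}_h)$ are independent over $h$ given the design. Integrating out step $t$ and summing over $(s_t,a_t)$ gives $\mathbb EZ_t\le4\mathbb EZ_{t-1}$. This proves the claim.

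By Markov's inequality, with probability at least $1-\delta/4$,
$$\sum_{t=0}^HZ_t\le16\cdot4^H/(3\delta)\le e^{4\kappa}.$$
Under any $\pi$, the probability of following a given path and then stopping is at most the product of its transition probabilities. Jensen's inequality therefore gives
$$\exp\langle\xi/\tau-\psi+\log\nu\rangle_\pi^{\mathbb Q}\le\sum_tZ_t.$$
Take logarithms and multiply by $\tau$. ∎

## D The HetPEVI-Path Algorithm

We use the first setting and omit the superscript $\mathbb P$. For the variant with $\Gamma^\beta=0$, define $\kappa,\varepsilon_\beta,\tau$ with $A$ in place of $A^\dagger$. Lemmas 6 and 7 are unchanged.

### D.1 Good Event

**Lemma 8.** *With probability at least $1-\delta$, the following hold together:*

1. *The bound of Lemma 5 at all covered states.*
2. *The bound of Lemma 7 for $\nu=p$ and for $\nu=\pi^*$.*
3. *$|(\hat{\mathbb B}_h-\bar{\mathbb B}_h)\hat V_{h+1}|\le\Gamma_h^\alpha$ at every triple.*
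4. *$\hat w_h\le2+4\bar v_h+2H^2\iota/n_h$ whenever $n_h\ge1$.*

*Proof.* Item 3 is trivial for $n_h\le1$, and otherwise follows from (★) and Lemma 10(b). For item 4, note that $\hat w_h\le2+2\hat{\mathbb P}_hg$ and apply Lemma 10(c) to $g$. The total failure probability is at most $6SAHe^{-\iota}+\delta/2=\delta$. ∎

### D.2 Suboptimality Gap

*Proof of Theorem 2.* Work on the good event.

**Step 1: overestimation.** Let $\tilde\pi$ follow $\hat\pi$ but quit when $\hat V_h(s)=0$. Wherever it acts,
$$\hat V_h\le r_h+\mathbb P_h\hat V_{h+1}+\xi_h-\Gamma_h^\beta.\tag{6}$$
Put $U=\langle\xi-\Gamma^\beta/2\rangle_{\tilde\pi}$. Telescoping (6) gives $\hat V_1(s_1)\le V_1^{\hat\pi}(s_1)+U$.

The function $\varphi(u)=u+u^2/(2H)$ is convex, with $1\le\varphi'\le2$ on $[0,H]$. By (6),
$$\varphi(\hat V_h)-\mathbb P_h\varphi(\hat V_{h+1})+\frac{v_h}{2H}=\varphi(\hat V_h)-\varphi(\mathbb P_h\hat V_{h+1})\le2+2\xi_h-\Gamma_h^\beta .$$
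Telescoping again gives $\langle v\rangle_{\tilde\pi}\le4H(H+U)$.

Apply Lemma 7 with $\nu=p$. Its logarithmic term equals $\langle\Gamma^\beta/2\rangle_{\tilde\pi}$. In the variant without this penalty, it is instead at most $\tau H\log(2A)\le2\varepsilon_\beta$. In both cases
$$U\le646\varepsilon_\beta+512\varepsilon_\beta U/H,$$
and so $U\le1292\varepsilon_\beta$.

**Step 2: underestimation.** Let $b_h=H\wedge(2\Gamma_h^\alpha+\Gamma_h^\beta)$, $\Pi=\langle b\rangle_{\pi^*}$ and $\Xi=\langle\xi\rangle_{\pi^*}$. At optimal actions, $\mathbb B_h\hat V_{h+1}-\hat V_h\le\xi_h+b_h$. Hence
$$V_1^*(s_1)-\hat V_1(s_1)\le\Xi+\Pi.$$
With $u_h=H-\hat V_h$, the same inequality gives $u_h^2-(\mathbb P_hu_{h+1})^2\le2H(\xi_h+b_h)$. Since $v_h=\mathbb P_hu_{h+1}^2-(\mathbb P_hu_{h+1})^2$, telescoping yields
$$\langle v\rangle_{\pi^*}\le H^2+2H(\Xi+\Pi).$$
Lemma 7 with $\nu=\pi=\pi^*$ now gives $\Xi\le260\varepsilon_\beta+(\Xi+\Pi)/4$. Together with $\bar v\le v+H\xi$, this implies
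$$\Xi\le347\varepsilon_\beta+\Pi/3,\qquad\langle\bar v\rangle_{\pi^*}\le3H(H+\Pi).\tag{7}$$

**Step 3: the penalties.** Put $z=SH\eta\iota$. The theorem is trivial if $z>1$, so assume $z\le1$. Uncovered states contribute at most $12Hz$ to $\Pi$. On covered states, $\Gamma^\beta$ contributes at most $18\varepsilon_\beta$ by Lemma 5 and (4). On those states we also have
$$\sum_{h,s}\frac{d_h^*(s)\,\iota}{n_h(s,\pi_h^*(s))}\le12z,\qquad \Gamma_h^\alpha\le c\sqrt{\frac{(1+\bar v_h)\iota}{n_h}}+\frac{cH\iota}{n_h}.$$
Cauchy–Schwarz and (7) give
$$\Pi\le c\sqrt{zH(H+\Pi)}+cHz+18\varepsilon_\beta,$$
and hence $\Pi\le c(H\sqrt z+\varepsilon_\beta)$. Finally, $\mathrm{Gap}\le U+\Xi+\Pi$ and $H\sqrt z\le c\,\varepsilon_\alpha(SAH/\delta)$. ∎

## E The HetLP Algorithm

We use the second setting. Identify each feasible $x$ with the partial policy that quits with the unassigned probability in Algorithm 2. Its occupancy under $\hat{\mathbb P}$ is $x$.

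### E.1 Good Event

Where $n_h\ge1$, let $y_h(s,a)$ be the smallest $y\ge0$ such that
$$|(\hat{\mathbb B}_h-\bar{\mathbb B}_h)V_{h+1}^*|\le2\sqrt{(1+\bar v_h)y/n_h}+Hy/n_h.\tag{8}$$
Set $y_h=0$ elsewhere, and define
$$q_h=\frac1{2A}+\frac{Sn_h}{2LK},\qquad Y_h(s)=\max_a\big(y_h(s,a)+2\log q_h(s,a)\big)^+.$$

**Lemma 9.** *For a universal $c_0\ge1$, with probability at least $1-\delta$ the following hold together:*

1. *The bound of Lemma 5 at all covered states, and that of Lemma 7 for $\nu=p$.*
2. *$\sum_{h,s}Y_h(s)\le cSH$.*
3. *Whenever $n_h(s,a)\ge1$, for all $s'$,*
$$|\hat{\mathbb P}_h-\mathbb P_h|(s'|s,a)\le\frac{\mathbb P_h(s'|s,a)}H+c_0H\iota\Big(\frac1{n_h(s,a)}+\frac\sigma{L^\dagger}\Big).$$

*Proof.* Item 1 fails with probability at most $\delta/12+\delta/4$.

Under (★), the values $r+V_{h+1}^*(s')$ have average variance at most $2+2\bar v_h$. Given the design, Lemma 10(a) yields $\mathbf P(y_h>t)\le2e^{-t}$, so $\mathbb Ee^{y_h/2}\le3$. Since $\sum_{s,a}q_h\le S$, Jensen's inequality gives
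$$\mathbb E\exp\Big(\frac1{2S}\sum_sY_h(s)\Big)\le\frac1S\sum_s\Big(1+3\sum_aq_h(s,a)\Big)\le4.$$
The steps are independent given the design. Thus $\sum_{h,s}Y_h(s)\le2S\log(4^{H+1}/\delta)$ except with probability $\delta/4$. As $\delta\ge e^{-2H}$, item 2 follows.

For item 3, fix a transition entry and apply Lemma 10(a) twice with $y=2\iota$, using (5) and then (★):
$$|\bar P-P|\le c\sqrt{\sigma P\iota/L^\dagger}+c\sigma\iota/L^\dagger,\qquad|\hat P-\bar P|\le c\sqrt{\bar P\iota/n_h}+c\iota/n_h.$$
The arithmetic–geometric mean inequality gives the claim. The failure probability over all entries is at most $4S^2AHe^{-2\iota}\le\delta/12$. ∎

### E.2 Suboptimality Gap

*Proof of Theorem 3.* Work on the good event. Put
$$u=c_0H\iota(66S\eta+\sigma/L^\dagger),\qquad \varrho=SH^3u,\qquad\varepsilon=\varepsilon_\alpha(A^\ddagger)+\varepsilon_\beta.$$
Condition (2) gives $\varrho\le c(\sqrt{SH^3\eta}+\sigma\sqrt{H^3/L^\dagger})\le c\min\{\varepsilon,H\}$.

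**Step 1: comparing the two kernels.** If $x_h$ has mass at most one and satisfies (1), then item 3 of Lemma 9 gives, coordinatewise,
$$(1-1/H)\,x_h\mathbb P_h-u\le m_{h+1}\le(1+1/H)\,x_h\mathbb P_h+u.\tag{9}$$
Let $d_h$ be the true state occupancy of a feasible policy $\pi$. A substochastic kernel cannot increase the mass of a positive part, so induction gives
$$\big\|(m_h-(1+1/H)^{h-1}d_h)^+\big\|_1\le eHSu,\qquad\big\|((1-1/H)^{h-1}d_h-m_h)^+\big\|_1\le HSu.$$
Consequently, for any $0\le\phi\le B$, possibly nonzero on quitting,
$$\langle\phi\rangle_\pi^{\hat{\mathbb P}}\le e\langle\phi\rangle_\pi^{\mathbb P}+eB\varrho/H,\qquad\langle\phi\rangle_\pi^{\mathbb P}\le e\langle\phi\rangle_\pi^{\hat{\mathbb P}}+eB\varrho/H.\tag{10}$$

**Step 2: a feasible comparator.** Define $w_1\equiv u$ and
$$w_{h+1}(s')=u+\sum_sw_h(s)\mathbb P_h(s'|s,\pi_h^*(s)),$$
so that $\|w_h\|_1=hSu$. Let $\pi^\circ$ follow $\pi^*$ where $d_h^*\ge w_h$ and quit elsewhere.

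We show by induction that its empirical state occupancy satisfies $m_h\le(1+1/H)^{h-1}(d_h^*+w_h)$. This is clear at $h=1$. Suppose it holds at $h$. Every state where $\pi^\circ$ acts is covered, because $w_h\ge u\ge12\eta\iota$. At such a state $m_h\le2ed_h^*\le66\eta n_h$ by Lemma 5. Thus (1) holds at step $h$, and (9) gives the claim at $h+1$.

So $\pi^\circ$ is feasible. Its true suboptimality is at most $H\sum_h\|w_h\|_1\le\varrho$.

**Step 3: the error of a feasible policy.** Let $\pi$ be feasible. Since $V_h^*\ge\mathbb P_hV_{h+1}^*$ at every action,
$$(V_h^*)^2-(\mathbb P_hV_{h+1}^*)^2\le2H(V_h^*-\mathbb P_hV_{h+1}^*).$$
Telescoping up to the quitting time gives $\langle v\rangle_\pi^{\mathbb P}\le2H^2$. For the rest of this step write $\langle\cdot\rangle=\langle\cdot\rangle_\pi^{\hat{\mathbb P}}$. By (10), $\langle v\rangle\le cH^2$. Lemma 7 and (4) then give
$$\langle\xi\rangle\le c\varepsilon_\beta,\qquad\langle1+\bar v\rangle\le cH^2.$$

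Next, $1/q_h\le2A^\ddagger\max\{1,\ 1/(SH\eta n_h)\}$, so
$$y_h\le Y_h+2\log(2A^\ddagger)+\frac2{SH\eta n_h}.$$
Constraint (1) and item 2 of Lemma 9 give $\langle1/n\rangle\le66SH\eta$ and $\langle Y/n\rangle\le cSH\eta$. By Cauchy–Schwarz and $\bar v\le H^2$,
$$\Big\langle\sqrt{\frac{(1+\bar v)y}{n}}\Big\rangle\le\sqrt{\langle1+\bar v\rangle\Big\langle\frac{Y+2\log(2A^\ddagger)}n\Big\rangle}+\frac{cH\langle1/n\rangle}{\sqrt{SH\eta}}\le c\,\varepsilon_\alpha(A^\ddagger).$$
Also $y_h\le Y_h+2\log(2A)$, so $\langle Hy/n\rangle\le cSH^2\eta\iota\le c\varrho$. With (8), the total error $\zeta_h=(\hat{\mathbb B}_h-\mathbb B_h)V_{h+1}^*$ therefore satisfies
$$\langle|\zeta|\rangle_\pi^{\hat{\mathbb P}}\le c\varepsilon\qquad\text{for every feasible }\pi.\tag{11}$$

**Step 4: conclusion.** Let $\Delta_h=V_h^*-Q_h^*$ on ordinary actions and $\Delta_h=V_h^*$ on quitting. By telescoping, a feasible $\pi$ has true suboptimality $\langle\Delta\rangle_\pi^{\mathbb P}$ and objective value $V_1^*(s_1)+\langle\zeta-\Delta\rangle_\pi^{\hat{\mathbb P}}$. For the maximizer $\tilde\pi$, comparison with $\pi^\circ$, together with (10) and (11), gives
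$$\langle\Delta\rangle_{\tilde\pi}^{\hat{\mathbb P}}\le\langle\Delta\rangle_{\pi^\circ}^{\hat{\mathbb P}}+c\varepsilon\le2e\varrho+c\varepsilon.$$
One more application of (10) yields $\mathrm{Gap}(\hat\pi)\le\langle\Delta\rangle_{\tilde\pi}^{\mathbb P}\le c\varepsilon$. Under (2) we have $\varepsilon\le2H$, so Theorem 1(a) supplies the matching lower bound. ∎

## F Supporting Lemmas

**Lemma 10 (Standard Concentration Inequalities).** *Let $y>0$.*

*(a) (Bernstein.) If $X_i$ are independent and centered, $|X_i|\le b$ and $\sum_i\mathbb EX_i^2\le w$, then $|\sum_iX_i|\le\sqrt{2wy}+by$ with probability at least $1-2e^{-y}$.*

*For (b) and (c), let $X_1,\dots,X_n\in[0,b]$ be independent but not necessarily identically distributed. Put $\hat\mu=\frac1n\sum_iX_i$, $\mu=\mathbb E\hat\mu$ and $\hat w=\frac1n\sum_i(X_i-\hat\mu)^2$.*

*(b) (Maurer & Pontil, 2009, Theorem 11, applied to both tails.) If $n\ge2$, then with probability at least $1-4e^{-y}$,*
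$$|\hat\mu-\mu|\le\sqrt{\frac{2\hat wy}{n-1}}+\frac{7by}{3(n-1)}\le2\sqrt{\frac{\hat wy}n}+\frac{5by}n.$$

*(c) (Chernoff.) With probability at least $1-e^{-y}$, $\hat\mu\le2\mu+by/n$.*
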